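\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nec}{\Box}
\newcommand{\ps}{\Diamond}
\newcommand{\peq}{\preccurlyeq}
\newcommand{\seq}{\succcurlyeq}
\newcommand{\rel}{\sqsubseteq}
\newcommand{\ler}{\sqsupseteq}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\GSI}{\mathsf{GS4I}}
\newcommand{\BSI}{\mathsf{BS4I}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{A real-valued McKinsey--Tarski theorem:\\ the G\"odel modal logics of the rationals and the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}
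\maketitle

\begin{abstract}
We interpret the modalities of G\"odel modal logic as the lower and upper semicontinuous envelopes of $[0,1]$-valued functions on a topological space. For two-valued functions, the McKinsey--Tarski theorem says that all nonempty metrizable spaces without isolated points have the same logic, $\sf S4$. We prove that with real values the logics of these spaces have a least and a greatest element, and that Baire category separates them. The least is $\sf S4I$ extended with the G\"odel--Dummett axiom. Among these spaces it is attained exactly by those that are not Baire, such as $\mathbb Q$, and it is the only one of their logics that is finitely axiomatizable. The greatest is attained exactly by those that are hereditarily Baire, such as $\mathbb R^n$ and the Cantor space. Both logics have the finite model property for birelational frames, and both are \textsc{ExpTime}-complete.
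\end{abstract}

\section{Introduction}

The modal logic $\sf S4$ has two standard semantics, one based on preorders and one on topological spaces. The central result about the second is due to McKinsey and Tarski~\cite{MT}, and in full generality to Rasiowa and Sikorski~\cite{RS}. Call a space \emph{crowded} if it is nonempty and has no isolated points. If $\nec$ and $\ps$ denote interior and closure, then $\sf S4$ is the logic of every crowded metrizable space. The proof transfers finite countermodels to the space, so it rests on the finite model property.

For variants of $\sf S4$ with truth values in $[0,1]$, the relational theory is well developed. Caicedo and Rodr\'iguez~\cite{CR} axiomatized the G\"odel logic $\sf GS4$ of fuzzy preorders, and Rodr\'iguez and Vidal~\cite{RV} the logic ${\sf GS4}^{\sf c}$ of ordinary preorders. Balbiani, Di\'eguez and Fern\'andez-Duque~\cite{BDF} proved that $\sf GS4$ is complete for finite \emph{birelational} frames, and with McLean they did the same for ${\sf GS4}^{\sf c}$~\cite{BDFM}. In~\cite{BDF} they also introduced $\sf S4I$, whose frames are those of intuitionistic $\sf S4$ with the two relations exchanged, and they drew attention to the other logics obtained by combining confluence conditions with linearity.

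This paper concerns the topological theory. Interior and closure have familiar real-valued counterparts, namely Baire's lower and upper envelopes
\begin{equation}\label{eqEnv}
(\nec f)(x)=\sup_{U\ni x}\ \inf_{y\in U}f(y),\qquad (\ps f)(x)=\inf_{U\ni x}\ \sup_{y\in U}f(y),
\end{equation}
where $U$ ranges over open sets. These are also the interior and closure of the fuzzy topology that Lowen~\cite{Lowen} associates with a space. Reading the other connectives as in G\"odel logic, we obtain a logic $\Log(X)$ for each space $X$.

One might expect $\Log(\mathbb R)$ to be $\sf GS4$ or ${\sf GS4}^{\sf c}$, but neither is sound for $\mathbb R$. The logic of all spaces turns out to be $\GSI$, the extension of $\sf S4I$ by the G\"odel--Dummett axiom. This is still not the logic of $\mathbb R$, because the formula
\[\ps(\ps\nec p\to\nec p)\]
is valid on a space exactly when that space satisfies the Baire category theorem. We will describe $\Log(\mathbb R)$ as the logic $\BSI$ of an explicit class of finite $\sf S4I$ frames (Definition~\ref{defSplit}).

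\begin{thm}\label{thmMain}
Let $X$ be a crowded metrizable space. Then $\GSI\subseteq\Log(X)\subseteq\BSI$, and
\begin{enumerate}
\item $\Log(X)=\GSI$ iff $X$ is not Baire, iff $\Log(X)$ is finitely axiomatizable;
\item $\Log(X)=\BSI$ iff $X$ is hereditarily Baire.
\end{enumerate}
Moreover, $\GSI$ is the logic of all topological spaces and $\BSI$ is the logic of all hereditarily Baire spaces. Each of the two is determined by its finite birelational frames and is \textsc{ExpTime}-complete.
\end{thm}

In particular, all crowded complete metric spaces have the same logic, and this logic is decidable although it has no finite axiomatization.

To our knowledge, the logics of the operators~\eqref{eqEnv} have not been determined before. The closest work is that of Aguilera, Fern\'andez-Duque and Pacheco~\cite{AFP}, who prove topological completeness for $\sf S4I$, $\sf GS4$ and related logics. Their models carry separate topologies for implication and for the modalities, and their countermodels are Alexandroff spaces obtained from frames. Here a single metric space is given in advance. Finite G\"odel algebras with Dunn's modal axioms, which include the finite algebras of $\GSI$, are studied in~\cite{FGMR}. Baire category enters classical modal logic in a different way in~\cite{BF}, where sets are identified modulo meagre sets.

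Our proof has two main ingredients. The first transfers a finite frame made of chains to a metric space. We attach to each point a probability measure on one of the chains, and the value of a formula is the measure of its truth set. Measures can be mixed continuously, so connectedness is no obstacle. The difficulty is that some masses tend to $0$ during the construction, and strict inequalities between truth values then become equalities. In a meagre space the points where this happens can be avoided. In general they cannot, and the frame must contain a chain for each possible degeneration. The second ingredient is a finite game whose winning strategies yield such frames. We obtain these strategies from arbitrary models on hereditarily Baire spaces by nested applications of the Baire category theorem.

\paragraph*{Layout}
Section~\ref{secBasic} defines the logics and their two semantics, and Section~\ref{secSound} treats soundness. Section~\ref{secReal} transfers finite frames to metric spaces, and Section~\ref{secGames} introduces the games. Sections~\ref{secQ} and~\ref{secR} identify the logics of $\mathbb Q$ and of $\mathbb R$. Section~\ref{secLower} deals with axiomatizability and complexity, and completes the proof of Theorem~\ref{thmMain}. We close with some open questions.

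\section{Syntax and Semantics}\label{secBasic}

Formulas are built from a countably infinite set $\mathbb P$ of variables by means of $\bot,\wedge,\vee,\to,\nec,\ps$. We write $\neg\varphi$ for $\varphi\to\bot$. A formula is \emph{modal} if it has the form $\nec\varphi$ or $\ps\varphi$.

\subsection{Deductive Calculi}

A \emph{logic} is a set of formulas that contains the intuitionistic tautologies and is closed under substitution, modus ponens and necessitation. It is \emph{finitely axiomatizable} if it is the least logic containing some finite set.

\begin{defn}
The logic $\sf CS4$ is axiomatized by
\begin{align*}
&\nec(p\to q)\to(\nec p\to\nec q), &&\nec p\to p, &&\nec p\to\nec\nec p,\\
&\nec(p\to q)\to(\ps p\to\ps q), &&p\to\ps p, &&\ps\ps p\to\ps p.
\end{align*}
Consider also the axioms
\begin{align*}
\mathbf{DP}&\colon\ \ps(p\vee q)\to\ps p\vee\ps q, & \mathbf{CD}&\colon\ \nec(p\vee q)\to\nec p\vee\ps q, & \mathbf N&\colon\ \neg\ps\bot,\\
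\mathbf{GD}&\colon\ (p\to q)\vee(q\to p), & \mathbf{FS}&\colon\ (\ps p\to\nec q)\to\nec(p\to q).
\end{align*}
As in~\cite{BDF}, ${\sf S4I}={\sf CS4}+\mathbf{DP}+\mathbf N+\mathbf{CD}$ and ${\sf GS4}={\sf CS4}+\mathbf{DP}+\mathbf N+\mathbf{FS}+\mathbf{GD}$. We put $\GSI={\sf S4I}+\mathbf{GD}$.
\end{defn}

\subsection{Birelational Semantics}

An \emph{$\sf S4I$ frame} is a set $W$ with two preorders $\peq$ and $\rel$ that satisfy
\begin{itemize}
\item \emph{forward confluence}: if $w\peq w'$ and $w\rel v$, then $w'\rel v'$ for some $v'\seq v$;
\item \emph{downward confluence}: if $w\peq w'\rel v'$, then $w\rel v$ for some $v\peq v'$.
\end{itemize}
It is \emph{locally linear} if any two $\peq$-successors of a world are $\peq$-comparable. Upsets and downsets always refer to $\peq$. A \emph{cluster} is an equivalence class of ${\rel}\cap{\ler}$. For $P\subseteq W$ put
\[\ps P=\{w: w\rel v\text{ for some }v\in P\},\qquad \nec P=W\setminus\ps(W\setminus P).\]
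A \emph{model} assigns an upset to each variable. The modalities are interpreted by these two operations, which preserve upsets, and the other connectives are interpreted in the Heyting algebra of upsets. The formulas valid on a frame $\mathcal F$ form a logic $\Log(\mathcal F)$.

\begin{prop}\label{propCanon}
Every formula outside $\GSI$ is falsified on a locally linear $\sf S4I$ frame.
\end{prop}

\begin{proof}
We use the canonical model of $\sf S4I$ \cite[Section VI]{BDF}, \cite[Section 5]{BDFM}. It is based on an $\sf S4I$ frame whose worlds are the consistent prime theories, with $\peq$ given by inclusion, and a formula is true at a theory iff it belongs to it. The theories containing $\GSI$ form a set closed under $\peq$ and, by necessitation, under $\rel$. Hence they form a generated submodel. It is locally linear by $\mathbf{GD}$, and every formula outside $\GSI$ is omitted by one of its theories.
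\end{proof}

Our finite frames will have the following form.

\begin{defn}\label{defSplit}
A \emph{column frame} consists of finitely many disjoint, finite, nonempty chains, called \emph{columns}, and a set of order-preserving maps between columns, called \emph{transitions}, which contains the identity maps and is closed under composition. Its set $W$ of worlds is the union of the columns, $\peq$ is the union of their orders, and $w\rel v$ iff $v=g(w)$ for some transition $g$.

A column frame is \emph{split} if for every transition $e\colon c\to c$ with $e\circ e=e$ there is a column that meets exactly the same clusters as the image $e[c]$. We let $\BSI$ be the set of formulas valid on all split column frames.
\end{defn}

Since transitions are total and order-preserving, a column frame is a finite, locally linear $\sf S4I$ frame. For an example that is not split, take one column $0\prec1\prec2$ whose only non-identity transition moves $1$ to $2$ and fixes $0$ and $2$.

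\subsection{Topological Semantics}

A \emph{valuation} on a topological space $X$ assigns an arbitrary function $\val p\colon X\to[0,1]$ to each $p\in\mathbb P$. We extend it to all formulas by interpreting $\bot$ as $0$, the connectives $\wedge,\vee$ as pointwise minimum and maximum, the modalities by~\eqref{eqEnv}, and implication by
\[\val{\varphi\to\psi}(x)=\begin{cases}1&\text{if }\val\varphi(x)\le\val\psi(x),\\ \val\psi(x)&\text{otherwise.}\end{cases}\]
Then $\Log(X)$ is the set of formulas \emph{valid} on $X$, that is, constantly equal to $1$ under every valuation. Recall that $\nec f$ is the greatest lower semicontinuous function below $f$, that $\ps f$ is the least upper semicontinuous function above $f$, and that $\nec f=1-\ps(1-f)$. All operations are local, so $\Log(X)\subseteq\Log(U)$ for open $U\subseteq X$.

A space is \emph{Baire} if none of its nonempty open subsets is meagre, and \emph{hereditarily Baire} if all its closed subspaces are Baire. Complete metric spaces, locally compact Hausdorff spaces and finite spaces are hereditarily Baire.

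\section{Soundness}\label{secSound}

\begin{prop}\label{propSound}
For every space $X$, $\Log(X)$ is a logic containing $\GSI$.
\end{prop}

\begin{proof}
The intuitionistic tautologies and $\mathbf{GD}$ hold because $[0,1]$ is a linearly ordered Heyting algebra. The envelopes are monotone and idempotent, $\nec f\le f\le\ps f$, $\nec$ preserves finite meets and $\ps$ preserves finite joins. If $(\nec f)(x)>r$ and $(\ps g)(x)>r$, then every neighbourhood of $x$ has a point where $f\wedge g>r$. Hence $\nec f\wedge\ps g\le\ps(f\wedge g)$. Applying this to $1-g$ and $1-f$ gives $\nec(f\vee g)\le\nec f\vee\ps g$. The axioms and rules follow from these facts and $f\wedge(f\to g)\le g$.
\end{proof}

\begin{remark}
The axiom $\mathbf{FS}$ is not valid on $\mathbb R$. If $\val p(x)=\min(1,|x|)$ and $\val q=0$, then at the origin $\ps p\to\nec q$ has value $1$ and $\nec(p\to q)$ has value $0$.
\end{remark}

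We recall a classical fact.

\begin{lem}\label{lemCont}
Finitely many lower or upper semicontinuous functions from a Baire space to $[0,1]$ have a dense set of common points of continuity.
\end{lem}

\begin{proof}
If $f$ is lower semicontinuous, each of its points of discontinuity lies on the boundary of the open set $\{x:f(x)>r\}$ for some rational $r$. These points therefore form a meagre set. The upper semicontinuous case is symmetric.
\end{proof}

For $n\geq1$, and with $\gamma:=\ps\neg q$, define
\[\mathbf B_n:=\ps\bigwedge_{i=1}^n(\ps\nec p_i\to\nec p_i),\qquad
\mathbf H:=\gamma\to\ps\big(\gamma\wedge(\ps(\gamma\wedge\nec p)\to\nec p)\big).\]

\begin{prop}\label{propBaire}
A space validates $\mathbf B_n$ iff it is Baire, and it validates $\mathbf H$ iff it is hereditarily Baire.
\end{prop}

\begin{proof}
The conjunction in $\mathbf B_n$ has value $1$ wherever all $\val{\nec p_i}$ are continuous. So Baire spaces validate $\mathbf B_n$ by Lemma~\ref{lemCont}.

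The function $\val\gamma$ is the indicator of a closed set $C$, and every closed set arises in this way. The formula $\psi:=\gamma\wedge(\ps(\gamma\wedge\nec p)\to\nec p)$ has value $1$ at each point of $C$ where the restriction of $\val{\nec p}$ to $C$ is continuous. If $C$ is Baire, such points are dense in $C$, so $\val{\ps\psi}=1$ on $C$ and $\val{\mathbf H}=1$.

Suppose that the closed set $C$ is not Baire. Then there are an open set $U$ and closed sets $Z_0\subseteq Z_1\subseteq\cdots\subseteq C$, nowhere dense in $C$, with $\varnothing\ne U\cap C\subseteq\bigcup_kZ_k$. For $x\in U\cap C$ put $\val p(x)=\frac12-2^{-k-1}$, where $k$ is least with $x\in Z_k$. Put $\val p=1$ elsewhere. This function is lower semicontinuous on $U$, so it agrees there with $\val{\nec p}$. On $U\cap C$ we have $\val{\ps(\gamma\wedge\nec p)}=\frac12>\val{\nec p}$. Thus $\val\psi<\frac12$ on $U$, and $\val{\mathbf H}\le\frac12$ on $U\cap C$. If $C$ is the whole space, assigning the same function to all $p_i$ falsifies $\mathbf B_n$.
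\end{proof}

\section{From column frames to metric spaces}\label{secReal}

We need a version of the dissection lemma behind the McKinsey--Tarski theorem \cite{MT,RS}. Dissections with metric control, iterated along a tree, are also used by Kremer~\cite{Kremer}. We write $d$ for the metric and put $d(x,\varnothing)=\infty$.

\begin{lem}\label{lemDissect}
Let $U$ be a crowded metric space, $Z\subseteq U$ nowhere dense, $\delta\colon U\to(0,\infty)$ continuous and $k\ge1$. Then $U$ can be partitioned into a set $N\supseteq Z$ and nonempty open sets $U_1,\dots,U_k$ such that $N\subseteq\cl U_i$ for all $i$, and $d(x,N)\le\delta(x)$ for all $x\in U$.
\end{lem}

\begin{proof}
Let $O\subseteq U$ be open and $\beta\colon O\to(0,\infty)$ continuous. Call a family of disjoint nonempty open subsets of $O$ \emph{$\beta$-fine} if its union is dense in $O$ and $\operatorname{diam}B\le\beta(y)$ for every member $B$ and every $y\in B$. Such families exist by Zorn's lemma.

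Pick one point from each member of a $\delta$-fine family in $U$. The resulting set $D$ is nonempty and discrete, hence nowhere dense. The inequality $d(x,D)\le\delta(x)$ holds on a dense set, and so everywhere.

Let $O_0=U\setminus\cl(Z\cup D)$, which is dense in $U$. Given $O_n$, take a $\beta_n$-fine family in $O_n$, where $\beta_n(y)=\min(2^{-n},d(y,U\setminus O_n))$. In each member $B$ choose disjoint nonempty open sets $B',B''$, and put
\[O_{n+1}=O_n\setminus\cl\bigcup\nolimits_BB',\qquad P_n=O_n\setminus\cl O_{n+1}.\]
Then $B'\subseteq P_n$ and $B''\subseteq O_{n+1}$ for all $B$, and the open sets $P_n$ are pairwise disjoint.

Let $x\in\cl O_n$. It is a limit of points $y$ lying in members of the family, so $d(x,P_n)\le2^{-n}$. If $x\notin P_n$, then also $x\in\cl O_{n+1}$. For $x\in O_n$ this is the definition of $P_n$, and for $x\notin O_n$ it follows from $d(y,O_{n+1})\le\beta_n(y)\le d(y,x)$.

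Let $U_i$ be the union of the $P_n$ with $n\equiv i\pmod k$, and let $N=U\setminus\bigcup_nP_n\supseteq Z\cup D$. If $x\in N$, then by induction $x\in\cl O_n$ for all $n$. Hence $d(x,P_n)\le2^{-n}$ for all $n$, and $x\in\cl U_i$ for all $i$.
\end{proof}

\begin{thm}\label{thmReal}
Let $\mathcal F$ be a column frame and $X$ a crowded metric space. If $\mathcal F$ is split or $X$ is meagre in itself, then $\Log(X)\subseteq\Log(\mathcal F)$.
\end{thm}

\begin{proof}
Suppose that $\varphi$ is false at a world of the column $c_0$ in a model on $\mathcal F$. We falsify $\varphi$ on $X$. If $\mathcal F$ is split, let $Z_n=\varnothing$ for all $n$. Otherwise write $X=\bigcup_nZ_n$ with each $Z_n$ nowhere dense.

A \emph{weight on} a column $c$ is a probability measure on $W$ whose support is exactly $c$. Let $\upsilon_c$ be the uniform one. We write $g_*\lambda$ for the image of a measure $\lambda$ under $g$. Taking images does not increase the distance $\|\lambda-\lambda'\|=\max_{P\subseteq W}|\lambda(P)-\lambda'(P)|$. A \emph{path} $\pi$ is a finite composable sequence of transitions starting at $c_0$. It has length $|\pi|$ and ends at a column $c_\pi$.

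\medskip\noindent\textsc{Step 1: cells.}
For each path $\pi$ we define a nonempty open set $U_\pi$ and a continuous map $\omega_\pi$ from $U_\pi$ to the weights on $c_\pi$. For $x\in U_\pi$ we write
\[\varepsilon_\pi(x)=2^{-|\pi|}\min(1,d(x,X\setminus U_\pi)).\]
For the empty path take $X$ and the constant map $\upsilon_{c_0}$. Given $U_\pi$ and $\omega_\pi$, apply Lemma~\ref{lemDissect} to $U_\pi$, $Z_{|\pi|}\cap U_\pi$ and $\varepsilon_\pi$. This partitions $U_\pi$ into a set $N_\pi$ and open sets $U_{\pi g}$, one for each transition $g$ with domain $c_\pi$. For $x\in U_{\pi g}$ put
\[\omega_{\pi g}(x)=(1-\varepsilon_{\pi g}(x))\,g_*\omega_\pi(x)+\varepsilon_{\pi g}(x)\,\upsilon_{c_{\pi g}}.\]

Let $\eta_\pi(y)=2^{-|\pi|}\min(1,d(y,N_\pi))$ and $\kappa=\prod_{n\ge1}(1-2^{-n})>0$. Suppose that $\pi'$ extends $\pi$ by transitions whose composite is $g$, and let $y\in U_{\pi'}$. The cells indexed by proper extensions of $\pi$ are disjoint from $N_\pi$, so the mixing coefficients used at $y$ after $\pi$ add up to at most $\eta_\pi(y)$. Therefore
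\begin{equation}\label{eqEst}
\|\omega_{\pi'}(y)-g_*\omega_\pi(y)\|\le\eta_\pi(y),\qquad \omega_{\pi'}(y)\ge\kappa\, g_*\omega_\pi(y).
\end{equation}

\noindent\textsc{Step 2: a weight $\lambda_x$ for each point $x$.}
For $x\in N_\pi$ put $\lambda_x=\omega_\pi(x)$. Call $x$ \emph{deep} if it lies in no $N_\pi$. A deep point lies in the cells of all initial segments of a unique infinite sequence of transitions. It lies in no $Z_n$, so deep points exist only if $\mathcal F$ is split.

Let $x$ be deep. There are finitely many transitions, so Ramsey's theorem gives initial segments $\pi_0,\pi_1,\dots$ of strictly increasing length and a transition $e$ such that, whenever $i<j$, the transitions leading from $\pi_i$ to $\pi_j$ have composite $e$. Then $e$ maps some column $c$ to itself and $e\circ e=e$. Let $\nu_i=\omega_{\pi_i}(x)$. By~\eqref{eqEst},
\[\|\nu_j-e_*\nu_i\|\le2^{-i}\quad\text{and}\quad\nu_j\ge\kappa\,e_*\nu_0\qquad(i<j).\]
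So $(\nu_i)$ and $(e_*\nu_i)$ converge to the same measure $\nu$, and the support of $\nu$ is exactly $e[c]$. Choose a column that meets the same clusters as $e[c]$. Let $\lambda_x$ be a weight on it that gives each cluster the same mass as $\nu$ does.

For $P\subseteq W$ define $P^*\colon X\to[0,1]$ by $P^*(x)=\lambda_x(P)$.

\medskip\noindent\textsc{Step 3: if $P$ is an upset or a downset, then $(\ps P)^*=\ps(P^*)$.}
Write $Q=\ps P$ and $h=\ps(P^*)$. The set $Q$ contains $P$ and is a union of clusters, and $g^{-1}[Q]\subseteq Q$ for each transition $g$. For $y\in U_\pi$, the number $Q^*(y)$ has the form $\omega_{\pi'}(y)(Q)$ with $\pi'$ extending $\pi$, or is a limit of such numbers. So~\eqref{eqEst} gives
\[P^*(y)\le Q^*(y)\le\omega_\pi(y)(Q)+\eta_\pi(y).\]
The right side is continuous on $U_\pi$, whence $h(x)\le\omega_\pi(x)(Q)+\eta_\pi(x)$ for all $x\in U_\pi$. For $x\in N_\pi$ this bound equals $Q^*(x)$. For deep $x$ it tends to $Q^*(x)$ along the paths $\pi_i$. Hence $h\le Q^*$.

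For the converse, first let $x\in N_\pi$. Some transition $g$ with domain $c_\pi$ maps $c_\pi\cap Q$ into $P$. This is trivial if $c_\pi\cap Q$ is empty. Otherwise let $w$ be its least element if $P$ is an upset, and its greatest element if $P$ is a downset, and take $g$ with $g(w)\in P$. Every $y\in U_{\pi g}$ satisfies $d(y,N_{\pi g})\le\varepsilon_{\pi g}(y)\le d(y,x)$. Since $x\in\cl U_{\pi g}$, it follows that $x\in\cl N_{\pi g}$. For $y\in N_{\pi g}$, \eqref{eqEst} yields
\[P^*(y)=\omega_{\pi g}(y)(P)\ge\omega_\pi(y)(Q)-\eta_\pi(y).\]
Letting $y\to x$, we get $h(x)\ge Q^*(x)$.

Now let $x$ be deep, with $\pi_i,e,\nu_i,\nu$ as in Step 2. Since $d(x,N_{\pi_j})\le2^{-j}$, there are points $y_j\in N_{\pi_j}$ converging to $x$. By the previous case and~\eqref{eqEst}, for $i<j$,
\[h(y_j)\ge\omega_{\pi_j}(y_j)(Q)\ge\big(e_*\omega_{\pi_i}(y_j)\big)(Q)-2^{-i}.\]
As $h$ is upper semicontinuous and $\omega_{\pi_i}$ is continuous, letting $j\to\infty$ gives $h(x)\ge(e_*\nu_i)(Q)-2^{-i}$. Letting $i\to\infty$ gives $h(x)\ge\nu(Q)=Q^*(x)$.

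\medskip\noindent\textsc{Step 4: conclusion.}
By Step 3, the map $P\mapsto P^*$ on upsets commutes with $\ps$ and, taking complements, with $\nec$. A weight on $c$ embeds the chain of upsets of $c$ into $[0,1]$ and preserves both endpoints. So the map also commutes with $\bot,\wedge,\vee,\to$. Transport the valuation of $\mathcal F$ along it. If $P$ is the truth set of $\varphi$ in $\mathcal F$, then $\val\varphi=P^*$. For $\pi$ the empty path and $x\in N_\pi$, we have $\val\varphi(x)=\upsilon_{c_0}(P)<1$.
\end{proof}

\section{$\Sigma$-games}\label{secGames}

In Sections~\ref{secGames}--\ref{secR}, $\Sigma$ is a finite set of formulas that is closed under subformulas and contains $\nec\bot$ and $\ps\bot$. Let $n=|\Sigma|$, and let $M$ be the set of modal formulas in $\Sigma$. For $a\subseteq\Sigma$ write $a^M=a\cap M$. For $u,u'\subseteq M$ write $u\unlhd u'$ if every $\nec$-formula of $u$ is in $u'$ and every $\ps$-formula of $u'$ is in $u$. This is a partial order.

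We record the order of truth values by a chain of sets of formulas, as is done for G\"odel temporal logic in~\cite{ADFM}.

\begin{defn}
A \emph{type} is a nonempty $\subseteq$-chain $\tau$ of subsets of $\Sigma$ such that the following hold for all $a\in\tau$, whenever the formulas mentioned belong to $\Sigma$:
\begin{enumerate}
\item $\bot\notin a$; \ $\varphi\wedge\psi\in a$ iff $\varphi,\psi\in a$; \ $\varphi\vee\psi\in a$ iff $\varphi\in a$ or $\psi\in a$;
\item $\varphi\to\psi\in a$ iff every $b\in\tau$ with $b\supseteq a$ and $\varphi\in b$ contains $\psi$;
\item $\nec\varphi\in a$ implies $\varphi\in a$, and $\varphi\in a$ implies $\ps\varphi\in a$.
\end{enumerate}
A \emph{position} is a set of the form $\tau^M=\{a^M:a\in\tau\}$, where $\tau$ is a type.
\end{defn}

\begin{defn}
A \emph{challenge} is a pair $(s,\mu)$, where $s$ is a position and $\mu\in M$. An \emph{answer} to it is a pair $(\tau,h)$, where $\tau$ is a type and $h\colon s\to\tau$ preserves $\subseteq$, such that for all $u\in s$:
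\begin{itemize}
\item[(A1)] $u\unlhd h(u)^M$;
\item[(A2)] if $\mu=\ps\varphi$ and $\mu\in u$, then $\varphi\in h(u)$; if $\mu=\nec\varphi$ and $\mu\notin u$, then $\varphi\notin h(u)$.
\end{itemize}
The answer \emph{leads to} $\tau^M$. It \emph{fixes} a set $u\subseteq M$ if $u\in s$ and $h(u)^M=u$.

At a position $s$, Spoiler issues a challenge $(s,\mu)$ and Builder gives an answer. Play continues at the position to which the answer leads. Builder loses if she cannot answer. The \emph{limit} of an infinite play is the set of all $u\subseteq M$ that are fixed by all but finitely many of its answers. In the \emph{safety game}, Builder wins every infinite play. In the \emph{limit game}, she wins an infinite play iff its limit is a position.

Builder \emph{refutes} $\varphi\in\Sigma$ in one of these games if she has a winning strategy from $\tau^M$ for some type $\tau$ with a member that omits $\varphi$.
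\end{defn}

In both games, the winner of an infinite play does not depend on any finite initial part of it.

\begin{lem}\label{lemSolve}
For each of the two games, the positions from which Builder wins can be computed in time $2^{O(n^2\log n)}$. There is also a directed graph $\Gamma$ of size $2^{O(n\log n)}$, whose vertices $q$ are labelled by positions $s_q$ and whose edges are labelled by answers, such that:
\begin{enumerate}
\item every position from which Builder wins labels a vertex;
\item each vertex $q$ has one outgoing edge $q\to q'$ for each $\mu\in M$, labelled by an answer to $(s_q,\mu)$ that leads to $s_{q'}$;
\item every infinite walk in $\Gamma$ is a play won by Builder.
\end{enumerate}
\end{lem}

\begin{proof}
A type has at most $n+1$ members. It is determined by their number and by how many of them contain each formula. So there are $2^{O(n\log n)}$ types, positions and answers.

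We turn the limit game into a parity game by means of an appearance record~\cite{GH}. Along with the current position, keep a list of its members. After an answer, list first the sets it fixes, in their old order, and then the other members of the new position, in increasing order. Consider the longest initial segment of the old list that consists of fixed sets, and let $j$ be its length. The move has priority $2j$ if the entries of this segment form a position, and $2j+1$ otherwise.

Let $K$ be the limit of an infinite play. From some time on, every answer fixes all of $K$. After that time nothing is inserted in front of a member of $K$. Each entry outside $K$ eventually fails to be fixed, and then it disappears or moves behind all of $K$. So eventually $K$ forms an initial segment of the list, and $j\ge|K|$. If $j>|K|$ held from some time on, the entry following $K$ would be fixed forever and would belong to $K$. Hence the least priority that occurs infinitely often is $2|K|$ if $K$ is a position, and $2|K|+1$ if it is not.

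For the safety game, give every move priority $0$. In a parity game of size $m$ with $k$ priorities, a player's winning region can be computed in time $m^{O(k)}$, and one positional strategy wins from all of it \cite{Zielonka,GTW}. Let $\Gamma$ be the graph of such a strategy on Builder's winning region.
\end{proof}

\begin{lem}\label{lemFrame}
If Builder refutes $\varphi$ in the safety game, then $\varphi$ is falsified on a column frame with $2^{O(n\log n)}$ worlds. If she refutes $\varphi$ in the limit game, the frame can be taken to be split.
\end{lem}

\begin{proof}
Take $\Gamma$ from Lemma~\ref{lemSolve} for the game in question. An edge $q\to q'$ labelled $(\tau,h)$ induces the map $u\mapsto h(u)^M$ from $s_q$ to $s_{q'}$. Let $\mathcal C(q,q')$ be the set of composites of these maps along walks from $q$ to $q'$, where an empty walk gives the identity. Each $g\in\mathcal C(q,q')$ preserves $\subseteq$ and satisfies $u\unlhd g(u)$.

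We take a column $(q,\tau)$ for each vertex $q$ and each type $\tau$ such that $\tau^M=e[s_q]$ for some idempotent $e\in\mathcal C(q,q)$. This includes the case $\tau^M=s_q$. The column is a copy of $(\tau,\subseteq)$, and we name its worlds by the members of $\tau$. A transition from $(q,\tau)$ to $(q',\tau')$ is an order-preserving map $k\colon\tau\to\tau'$ that \emph{lies over} some $g\in\mathcal C(q,q')$, meaning that $k(a)^M=g(a^M)$ for all $a\in\tau$. This defines a column frame of the stated size.

Make $p$ true at $a$ iff $p\in a$. We claim that each $\psi\in\Sigma$ is true at $a$ iff $\psi\in a$. The propositional cases of the induction follow from the definition of a type. For the modal cases, let $a$ be a world of $(q,\tau)$. Every transition $k$ defined at $a$ satisfies $a^M\unlhd k(a)^M$. Thus $\nec\chi\in a$ implies $\chi\in k(a)$, and $\ps\chi\in\Sigma\setminus a$ implies $\chi\notin k(a)$. For the witnesses, let $\mu\in M$ and let $(\tau',h)$ label the corresponding edge $q\to q'$. Then $b\mapsto h(b^M)$ is a transition from $(q,\tau)$ to $(q',\tau')$. By (A2), it sends $a$ to a world containing $\chi$ if $\mu=\ps\chi\in a$, and to a world omitting $\chi$ if $\mu=\nec\chi\notin a$. This proves the claim, so $\varphi$ is falsified.

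Now suppose that $\Gamma$ comes from the limit game. We make two observations.

(a) \emph{If $f\in\mathcal C(q,q)$ is idempotent, then $f[s_q]$ is a position.} This is clear for the empty walk. Otherwise repeat forever a closed walk that induces $f$. Since $\unlhd$ is antisymmetric, $f(u)=u$ iff every answer along the walk fixes $u$. So the limit of this play is $\{u:f(u)=u\}=f[s_q]$, and Builder wins the play.

(b) \emph{Let $a$ and $a'$ be worlds of $(q,\tau)$ and $(q,\rho)$, respectively. If some $g\in\mathcal C(q,q)$ maps $\tau^M$ into $\rho^M$ and sends $a^M$ to $(a')^M$, then $a\rel a'$.} Choose $\sigma\colon\rho^M\to\rho$ such that $\sigma(u)^M=u$ for all $u$, and $\sigma((a')^M)=a'$. Since $\rho$ is a chain, $\sigma$ preserves order. Then $b\mapsto\sigma(g(b^M))$ is a transition sending $a$ to $a'$.

Let $k$ be an idempotent transition on $(q,\tau)$ lying over $g$, and write $\tau^M=e[s_q]$ with $e$ idempotent. The restriction of $g$ to $\tau^M$ is an idempotent map of $\tau^M$ into itself, and $e$ is the identity on $\tau^M$. Hence $g\circ e\in\mathcal C(q,q)$ is idempotent, with image $g[\tau^M]$. By (a), there is a column $(q,\rho)$ with
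\[\rho^M=g[\tau^M]=\{a^M:a\in k[\tau]\}\subseteq\tau^M.\]
Suppose that $a\in k[\tau]$ and $a'\in\rho$ satisfy $a^M=(a')^M$. Then (b) applied to $g$ gives $a\rel a'$, and (b) applied to the identity gives $a'\rel a$. So $(q,\rho)$ meets exactly the same clusters as the image of $k$, and the frame is split.
\end{proof}

\section{Completeness of $\GSI$}\label{secQ}

\begin{lem}\label{lemSafe}
If $\varphi\in\Sigma\setminus\GSI$, then Builder refutes $\varphi$ in the safety game.
\end{lem}

\begin{proof}
By Proposition~\ref{propCanon}, $\varphi$ is falsified in a model on a locally linear $\sf S4I$ frame. Let $\ell(w)$ be the set of formulas of $\Sigma$ true at $w$. Then $\tau(w)=\{\ell(v):v\seq w\}$ is a type. It suffices to show that each challenge $(\tau(w)^M,\mu)$ has an answer whose type is again of this form.

List $\tau(w)^M$ as $u_1\subsetneq\dots\subsetneq u_m$, and choose $w_i\seq w$ with $\ell(w_i)^M=u_i$. By local linearity, $w_1\peq\dots\peq w_m$. If $\mu=\ps\psi$ belongs to some $u_j$, take the least such $j$ and a world $v_j\ler w_j$ satisfying $\psi$. If $\mu=\nec\psi$ is missing from some $u_j$, take the greatest such $j$ and a world $v_j\ler w_j$ falsifying $\psi$. Otherwise take $j=1$ and $v_1=w_1$. Forward and downward confluence extend $v_j$ to a sequence $v_1\peq\dots\peq v_m$ with $w_i\rel v_i$ for all $i$. The type $\tau(v_1)$ and the map $u_i\mapsto\ell(v_i)$ form an answer: (A1) holds since $\rel$ is transitive, and (A2) since truth sets are upsets.
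\end{proof}

\begin{thm}\label{thmQ}
For $\varphi\in\Sigma$, the following are equivalent:
\begin{enumerate}
\item $\varphi\in\GSI$;
\item $\varphi$ is valid on all topological spaces;
\item $\varphi$ is valid on some metrizable space that is not Baire;
\item $\varphi$ is valid on all column frames;
\item Builder does not refute $\varphi$ in the safety game.
\end{enumerate}
\end{thm}

\begin{proof}
Proposition~\ref{propSound} gives (1)$\Rightarrow$(2), and the space $\mathbb Q$ gives (2)$\Rightarrow$(3). A space as in (3) has a nonempty meagre open subset $U$. This subspace is meagre in itself, hence crowded, and it validates $\varphi$. So Theorem~\ref{thmReal} gives (4). Finally, (4)$\Rightarrow$(5) is Lemma~\ref{lemFrame} and (5)$\Rightarrow$(1) is Lemma~\ref{lemSafe}.
\end{proof}

\section{The finite model property for the real line}\label{secR}

Fix a hereditarily Baire space $X$ and a valuation on it. We will show that Builder wins the limit game from every position that occurs in $X$. No separation or countability assumption is needed.

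For $x\in X$ and $0<r<1$ put
\[x[r]=\{\varphi\in\Sigma:\val\varphi(x)>r\},\qquad\tau(x)=\{x[r]:0<r<1\},\qquad s(x)=\tau(x)^M.\]
Then $\tau(x)$ is a type. For the clause on implication, note that $\val{\varphi\to\psi}(x)\le r$ iff $\val\psi(x)\le r'<\val\varphi(x)$ for some $r'\in(0,r]$. For $u\subseteq M$ consider the possibly empty open interval
\[I_u(x)=\Big(\max_{\mu\in M\setminus u}\val\mu(x),\ \min_{\mu\in u}\val\mu(x)\Big),\]
where $\max\varnothing=0$ and $\min\varnothing=1$. It is the interior of the interval $\{r:x[r]^M=u\}$, and it is nonempty iff $u\in s(x)$.

Let $x\in X$, and let $\mu\in M$ be $\nec\varphi$ or $\ps\varphi$. By~\eqref{eqEnv}, every neighbourhood of $x$ contains points where $\val\varphi$ is arbitrarily close to $\val\mu(x)$. So we may fix an ultrafilter $\mathcal U_{x,\mu}$ on $X$ that contains all neighbourhoods of $x$ and along which $\val\varphi$ converges to $\val\mu(x)$.

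\begin{lem}\label{lemAnswer}
Let $x\in X$ and $\mu\in M$, and choose $r_u\in I_u(x)$ for each $u\in s(x)$. For $\mathcal U_{x,\mu}$-almost all $y$, the type $\tau(y)$ and the map $u\mapsto y[r_u]$ form an answer to $(s(x),\mu)$.
\end{lem}

\begin{proof}
If $u\subsetneq u'$ then $r_{u'}<r_u$, so the map preserves order. At $x$, the formulas of $u$ have values above $r_u$, and those of $M\setminus u$ have values below $r_u$. By semicontinuity, the first fact persists near $x$ for $\nec$-formulas and the second for $\ps$-formulas. This gives (A1). Condition (A2) follows from the same strict inequalities for $\mu$ and the choice of $\mathcal U_{x,\mu}$.
\end{proof}

We need relativized versions of the limit game.

\begin{defn}
Let $A\subseteq X$, let $K$ be a set of subsets of $M$, and let $E$ be a set of challenges.
\begin{itemize}
\item $A$ is \emph{$K$-steady} if for each $u\in K$ there is a nonempty open interval $J_u$ with $J_u\subseteq I_u(x)$ for all $x\in A$.
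\item $A$ is \emph{$E$-closed} if $A\in\mathcal U_{x,\mu}$ whenever $x\in A$ and $(s(x),\mu)\notin E$.
\item An \emph{$(A,K)$-answer} is an answer that fixes every member of $K$ and leads to $s(y)$ for some $y\in A$.
\end{itemize}
The game $G(A,K,E)$ is the limit game with two changes. Builder wins at once when Spoiler issues a challenge in $E$, and she must meet every other challenge with an $(A,K)$-answer.
\end{defn}

Taking $r_u\in J_u$ for $u\in K$ in Lemma~\ref{lemAnswer}, we obtain:
\begin{itemize}
\item[$(\dagger)$] If $A$ is $K$-steady, $x\in A$, and $B\subseteq A$ belongs to $\mathcal U_{x,\mu}$, then $(s(x),\mu)$ has a $(B,K)$-answer.
\end{itemize}

The next lemma is the main step. Its recursion follows the pattern of Zielonka's analysis of Muller games~\cite{Zielonka}. The Baire property supplies the position that Builder should aim for as the limit.

\begin{lem}\label{lemMain}
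If $A$ is $K$-steady and $E$-closed, then Builder wins $G(A,K,E)$ from $s(x)$ for every $x\in A$.
\end{lem}

\begin{proof}
We argue by downward induction on $|K|\le2^{|M|}$, for all $A$ and $E$ simultaneously. Let $L$ be the set of $x\in A$ such that Builder has no winning strategy from $s(x)$, and suppose that $L\neq\varnothing$. Let $E'$ consist of $E$ and all challenges that have an $(A\setminus L,K)$-answer. If $x\in L$ and $(s(x),\mu)\notin E'$, then $A\in\mathcal U_{x,\mu}$, while $A\setminus L\notin\mathcal U_{x,\mu}$ by $(\dagger)$. Hence $L$ is $E'$-closed.

The space $\cl L$ is Baire. By Lemma~\ref{lemCont}, it has a point $z$ at which the restrictions to $\cl L$ of all $\val\mu$, $\mu\in M$, are continuous. The same then holds for the endpoints of all the intervals $I_u$. Put $K'=s(z)$. For $u\in K$ we have $J_u\subseteq I_u(x)$ throughout $L$, so $J_u\subseteq I_u(z)$. Thus $K\subseteq K'$. For $u\in K'$, a compact subinterval of $I_u(z)$ is contained in $I_u(x)$ for all $x\in L$ near $z$. So $z$ has an open neighbourhood $U$ such that $A'=L\cap U$ is $K'$-steady. The set $A'$ is nonempty and $E'$-closed.

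A winning strategy in $G(A',K',E')$ yields one in $G(A,K,E)$ from the same position. Indeed, $(A',K')$-answers are $(A,K)$-answers, and a challenge in $E'\setminus E$ lets Builder move to a position from which she wins. Since $A'\subseteq L$, we reach a contradiction by showing that she wins $G(A',K',E')$ from $s(x)$ for all $x\in A'$.

For $u\subseteq M$ with $u\notin K'$, let $E_u$ consist of $E'$ and all challenges that have an $(A',K')$-answer which does not fix $u$.

\medskip\noindent\textsc{Claim.} \emph{For each such $u$ and each $x\in A'$, Builder wins $G(A',K',E_u)$ from $s(x)$.}

\smallskip
If $u\notin s(x)$, then no answer at $s(x)$ fixes $u$. By $(\dagger)$, every challenge at $s(x)$ then belongs to $E_u$.

If $u\in s(x)$, choose $\alpha<\beta$ in $I_u(x)$, and let
\[A''=\{y\in A':\alpha,\beta\in I_u(y)\}.\]
This set contains $x$ and is $(K'\cup\{u\})$-steady. We check that it is $E_u$-closed. Let $y\in A''$ and $(s(y),\mu)\notin E_u$, so that $A'\in\mathcal U_{y,\mu}$. For each $r\in I_u(y)$, we have $y'[r]^M=u$ for $\mathcal U_{y,\mu}$-almost all $y'$. Otherwise we could apply Lemma~\ref{lemAnswer} with $r_u=r$, taking the thresholds for the members of $K'$ in the intervals that witness steadiness, and obtain an $(A',K')$-answer that does not fix $u$. Apply this fact to two numbers $r<\alpha$ and $r'>\beta$ in $I_u(y)$. For almost all $y'$ we get $(r,r')\subseteq I_u(y')$, so $A''\in\mathcal U_{y,\mu}$.

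Since $|K'\cup\{u\}|>|K|$, the induction hypothesis gives a winning strategy in $G(A'',K'\cup\{u\},E_u)$ from $s(x)$. It also wins $G(A',K',E_u)$, which proves the claim.

\medskip
As $|M|\ge2$ and $K'$ is a chain, some subset of $M$ is not in $K'$. Builder goes through all such subsets $u$ cyclically. In the phase for $u$ she follows a strategy given by the claim until a challenge in $E_u$ appears. If this challenge is in $E'$, she has won. Otherwise she gives an $(A',K')$-answer that does not fix $u$, and starts the next phase.

If some phase lasts forever, she wins by the claim. If there are infinitely many phases, then every answer fixes all of $K'$, and each $u\notin K'$ fails to be fixed infinitely often. The limit is then $K'=s(z)$, which is a position, and again she wins.
\end{proof}

\begin{thm}\label{thmR}
For $\varphi\in\Sigma$, the following are equivalent:
\begin{enumerate}
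\item $\varphi\in\BSI$;
\item Builder does not refute $\varphi$ in the limit game;
\item $\varphi$ is valid on all hereditarily Baire spaces;
\item $\varphi$ is valid on some crowded metrizable space.
\end{enumerate}
In particular $\Log(\mathbb R)=\BSI$, and each $\varphi\in\Sigma\setminus\Log(\mathbb R)$ is falsified on a frame for $\Log(\mathbb R)$ with $2^{O(n\log n)}$ worlds.
\end{thm}

\begin{proof}
Lemma~\ref{lemFrame} gives (1)$\Rightarrow$(2) and the size bound. For (2)$\Rightarrow$(3), suppose that $\val\varphi(x)<1$ for some valuation on a hereditarily Baire space $X$. Then a member of $\tau(x)$ omits $\varphi$. By Lemma~\ref{lemMain} with $A=X$ and $K=E=\varnothing$, Builder wins the limit game from $s(x)$, so she refutes $\varphi$. The space $\mathbb R$ gives (3)$\Rightarrow$(4), and Theorem~\ref{thmReal} gives (4)$\Rightarrow$(1).
\end{proof}

\begin{remark}
Since $[0,1]$ is crowded and metrizable, $\BSI$ is also the logic of all compact Hausdorff spaces and the logic of all complete metric spaces. By Proposition~\ref{propBaire}, an arbitrary space validates $\BSI$ iff it validates the single formula $\mathbf H$.
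\end{remark}

\section{Axiomatizability and complexity}\label{secLower}

\begin{thm}\label{thmNFA}
No logic $\Lambda\subseteq\BSI$ that contains all the formulas $\mathbf B_n$ is finitely axiomatizable.
\end{thm}

\begin{proof}
Define a column frame $\mathcal F_n$ as follows. For each nonempty $S\subseteq\{1,\dots,n\}$ there is a column $c_S$, a copy of
\[\{0,2,4,\dots,2n\}\cup\{2i-1:i\in S\}\]
in its natural order. The number of which a world is a copy is its \emph{level}. The transitions are all maps between columns that preserve each even level and send each level $2i-1$ to $2i-1$ or $2i$. Thus $w\rel v$ iff $w$ and $v$ have the same level, or have levels $2i-1$ and $2i$, respectively, for some $i$.

Make $p_i$ true exactly at the levels $\ge2i$. At level $2i-1$ the formula $\ps\nec p_i$ is true and $\nec p_i$ is false. Every column has a world of odd level, so the conjunction in $\mathbf B_n$ fails at every world of level $0$. Hence $\mathbf B_n\notin\Log(\mathcal F_n)$.

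We show that $\mathcal F_n$ validates every member of $\BSI$ with fewer than $n$ modal subformulas. Suppose that $\varphi$ has fewer than $n$ modal subformulas and is falsified in a model on $\mathcal F_n$. The truth set of a modal formula is an upset and a union of clusters, so it consists of all worlds from some level on. Hence there is an $i$ such that no modal subformula of $\varphi$ distinguishes level $2i-1$ from level $2i$.

Let $\mathcal F'$ have the same columns. Its transitions are the order-preserving maps that send the levels $2i-1$ and $2i$ into $\{2i-1,2i\}$ and obey the previous rules on all other levels. The only new pairs in $\rel$ lead from level $2i$ to level $2i-1$. By induction, the subformulas of $\varphi$ keep their truth sets. Indeed, if a subformula $\nec\psi$ was true at level $2i$, then it was true at level $2i-1$, and so was $\psi$. Dually, if $\ps\psi$ was false at level $2i$, then $\psi$ was false throughout level $2i-1$.

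The clusters of $\mathcal F'$ are the levels, except that $2i-1$ and $2i$ are merged. The image of a transition meets every cluster that contains an even level. The other clusters it meets are the levels $2j-1$ for $j$ in some set $T$. The column $c_{T\cup\{i\}}$ meets exactly the same clusters. So $\mathcal F'$ is split, and $\varphi\notin\BSI$.

If $\Lambda$ had finitely many axioms, we would thus have $\Lambda\subseteq\Log(\mathcal F_n)$ for large $n$. This contradicts $\mathbf B_n\in\Lambda$.
\end{proof}

\begin{thm}\label{thmExp}
Every logic between $\GSI$ and $\BSI$ is \textsc{ExpTime}-hard. The logics $\GSI$ and $\BSI$ are \textsc{ExpTime}-complete.
\end{thm}

\begin{proof}
The upper bounds follow from Lemma~\ref{lemSolve} and Theorems~\ref{thmQ} and~\ref{thmR}.

For the lower bound, fix an alternating polynomial-space machine for an \textsc{ExpTime}-complete language~\cite{CKS}. We may assume that all its computations halt and that non-halting configurations have two successors. Given an input, code configurations by bit strings of a fixed polynomial length, and let $x^0$ be the initial one. In polynomial time we can write Boolean formulas $\alpha(x)$ and $\theta(x,y^1,y^2)$ in negation normal form with the following meanings. The first says that $x$ is an accepting halting configuration. The second says that $x$ is non-halting and is either universal with successors $y^1,y^2$, or existential with $y^1=y^2$ one of its successors. The input is accepted iff there is an \emph{accepting tree}: a finite binary tree labelled by strings, with $x^0$ at the root, in which $\alpha$ holds at each leaf and $\theta$ holds of each inner node and its two children.

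We use three \emph{registers} $j\in\mathbb Z/3\mathbb Z$ and variables $m_j$, $f_j$, $p^j_{i,b}$, $q^k_{i,b}$, where $i$ is a bit position, $b\in\{0,1\}$ and $k\in\{1,2\}$. Obtain $\alpha_j,\theta_j$ from $\alpha,\theta$ by replacing each literal ``$x_i=b$'' by $p^j_{i,b}$ and each literal ``$y^k_i=b$'' by $q^k_{i,b}$. Let $\delta_j$ be the conjunction of the formulas $(t_0\vee t_1)\wedge(t_0\wedge t_1\to f_j)$, where $(t_0,t_1)$ ranges over all pairs $(p^j_{i,0},p^j_{i,1})$ and $(q^k_{i,0},q^k_{i,1})$. Put
\begin{align*}
\beta_{j,k}&=\ps f_{j+k}\vee\bigvee_{i,b}\big(q^k_{i,b}\wedge\ps p^{j+k}_{i,1-b}\big),\\
\sigma_j&=\bigwedge_{k=1,2}\big((\ps m_{j+k}\to\beta_{j,k})\to f_j\big),\\
\chi&=\bigwedge_j\Big(m_j\to\delta_j\wedge\big(\alpha_j\vee(\theta_j\wedge\sigma_j)\big)\Big),\\
\Phi&=(m_0\wedge\nec\chi)\to\Big(\ps f_0\vee\bigvee_i\ps p^0_{i,1-x^0_i}\Big).
\end{align*}
It suffices to show that $\Phi\notin\GSI$ implies acceptance, and that acceptance implies $\Phi\notin\BSI$.

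In a model on an $\sf S4I$ frame, say that a world \emph{holds $x$ in register $j$} if it satisfies $m_j$ and $\nec\chi$ and falsifies $\ps f_j$ and all $\ps p^j_{i,1-x_i}$. If $\Phi\notin\GSI$, then by Proposition~\ref{propCanon} a world of some such model holds $x^0$ in register $0$. Suppose that $w$ holds $x$ in register $j$. Since $f_j$ is false at $w$, exactly one variable of each pair in $\delta_j$ is true at $w$. The true $p^j$-variables spell $x$, and the true $q$-variables spell strings $y^1,y^2$. If $\alpha(x)$ fails, then $\theta(x,y^1,y^2)$ holds and $w$ satisfies $\sigma_j$. So for each $k$ some $w'\seq w$ satisfies $\ps m_{j+k}$ and falsifies $\beta_{j,k}$. The variables $q^k_{i,y^k_i}$ remain true at $w'$, and hence any $v\ler w'$ satisfying $m_{j+k}$ holds $y^k$ in register $j+k$. Since all computations halt, iterating this step produces an accepting tree.

Conversely, regard an accepting tree as a finite space whose open sets are the sets closed under passing to children. Then $\nec$ and $\ps$ are the minimum and maximum over the subtree of a node. Give the root register $0$, and give the $k$-th child of a node with register $j$ the register $j+k$. Consider a node of depth $t$ with register $j$ and label $x$. Let $y^1,y^2$ be the labels of its children, or arbitrary strings if it is a leaf. At this node, give $m_j$, $p^j_{i,x_i}$ and $q^k_{i,y^k_i}$ the value $2^{-t}$, give $f_j$ the value $2^{-t-1}$, and give all other variables the value $0$.

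Then $\delta_j$ has value at least $2^{-t}$ at the node. So does $\alpha_j$ if the node is a leaf, and so does $\theta_j$ otherwise. In the latter case, the $k$-th child is the only node of depth at most $t+1$ in the subtree with register $j+k$. Hence $\ps m_{j+k}$ has value $2^{-t-1}$ and $\beta_{j,k}$ has value at most $2^{-t-2}$, so that $\sigma_j$ has value $1$. It follows that $\val\chi=1$ everywhere, and $\Phi$ has value $\frac12$ at the root. Finite spaces are hereditarily Baire, so $\Phi\notin\BSI$ by Theorem~\ref{thmR}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
The inclusions follow from Proposition~\ref{propSound} and Theorem~\ref{thmReal}. If $X$ is not Baire, then $\Log(X)=\GSI$ by Theorem~\ref{thmQ}, and this logic is finitely axiomatized. If $X$ is Baire, then $\Log(X)$ is not finitely axiomatizable, by Proposition~\ref{propBaire} and Theorem~\ref{thmNFA}, and so it differs from $\GSI$. If $X$ is hereditarily Baire, then $\Log(X)=\BSI$ by Theorem~\ref{thmR}. If it is not, then $\mathbf H\in\BSI\setminus\Log(X)$ by Proposition~\ref{propBaire} and Theorem~\ref{thmR}. The remaining assertions are contained in Theorems~\ref{thmQ}, \ref{thmR} and~\ref{thmExp}.
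\end{proof}

\section{Concluding remarks}

We have determined the G\"odel modal logics of semicontinuous envelopes on the rationals and on all crowded complete metric spaces. Both are extensions of $\sf S4I$, which gives the forward and downward confluent frames of~\cite{BDF} an interpretation in real analysis. Finite topological spaces could not replace these frames, since they validate $\mathbf{FS}$ and the real line does not.

Two questions remain open. First, we have described $\BSI$ by its finite frames and by a decision procedure, but we have not given a transparent infinite axiomatization. It would be interesting to know whether suitably relativized forms of the formulas $\mathbf B_n$ suffice. Second, a crowded metrizable space that is Baire but not hereditarily Baire has a logic strictly between $\GSI$ and $\BSI$. The plane without the irrational points of one axis is an example. These logics are \textsc{ExpTime}-hard and not finitely axiomatizable, but we do not know how many there are, or whether all of them are decidable.

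\begin{thebibliography}{99}

\bibitem{ADFM} J.~P. Aguilera, M.~Di\'eguez, D.~Fern\'andez-Duque and B.~McLean, ``Time and G\"odel: fuzzy temporal reasoning in PSPACE,'' in \emph{Proc.\ WoLLIC}, 2022.

\bibitem{AFP} J.~P. Aguilera, D.~Fern\'andez-Duque and L.~Pacheco, ``Polytopological semantics for intuitionistic modal logics,'' arXiv:2604.23234, 2026.

\bibitem{BDF} P.~Balbiani, M.~Di\'eguez and D.~Fern\'andez-Duque, ``Some constructive variants of S4 with the finite model property,'' in \emph{Proc.\ LICS}, 2021.

\bibitem{BDFM} P.~Balbiani, M.~Di\'eguez, D.~Fern\'andez-Duque and B.~McLean, ``Constructive S4 modal logics with the finite birelational frame property,'' arXiv:2403.00201, 2024.

\bibitem{BF} G.~Bezhanishvili and D.~Fern\'andez-Duque, ``The Baire closure and its logic,'' arXiv:2102.03564, 2021.

\bibitem{CR} X.~Caicedo and R.~O. Rodr\'iguez, ``Bi-modal G\"odel logic over $[0,1]$-valued Kripke frames,'' \emph{Journal of Logic and Computation}, vol.~25, pp.~37--55, 2015.

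\bibitem{CKS} A.~K. Chandra, D.~C. Kozen and L.~J. Stockmeyer, ``Alternation,'' \emph{Journal of the ACM}, vol.~28, pp.~114--133, 1981.

\bibitem{FGMR} T.~Flaminio, L.~Godo, P.~Mench\'on and R.~O. Rodr\'iguez, ``Algebras and relational frames for G\"odel modal logic and some of its extensions,'' arXiv:2110.02528, 2021.

\bibitem{GTW} E.~Gr\"adel, W.~Thomas and T.~Wilke, Eds., \emph{Automata, Logics, and Infinite Games}, LNCS 2500. Springer, 2002.

\bibitem{GH} Y.~Gurevich and L.~Harrington, ``Trees, automata, and games,'' in \emph{Proc.\ STOC}, 1982, pp.~60--65.

\bibitem{Kremer} P.~Kremer, ``Strong completeness of S4 for any dense-in-itself metric space,'' \emph{Review of Symbolic Logic}, vol.~6, pp.~545--570, 2013.

\bibitem{Lowen} R.~Lowen, ``Fuzzy topological spaces and fuzzy compactness,'' \emph{Journal of Mathematical Analysis and Applications}, vol.~56, pp.~621--633, 1976.

\bibitem{MT} J.~C.~C. McKinsey and A.~Tarski, ``The algebra of topology,'' \emph{Annals of Mathematics}, vol.~45, pp.~141--191, 1944.

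\bibitem{RS} H.~Rasiowa and R.~Sikorski, \emph{The Mathematics of Metamathematics}. Warsaw: PWN, 1963.

\bibitem{RV} R.~O. Rodr\'iguez and A.~Vidal, ``Axiomatization of crisp G\"odel modal logic,'' \emph{Studia Logica}, vol.~109, pp.~367--395, 2021.

\bibitem{Zielonka} W.~Zielonka, ``Infinite games on finitely coloured graphs with applications to automata on infinite trees,'' \emph{Theoretical Computer Science}, vol.~200, pp.~135--183, 1998.

\end{thebibliography}

\end{document}
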